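# A SHARP CONDITION FOR UNIVERSAL CONSISTENCY UNDER α-MIXING: CENSORED RELATIVE ERROR REGRESSION AND OTHER LOCAL AVERAGES

Claude

*Autonomous unpublished manuscript*

We study the kernel estimator of the relative error regression function for stationary α-mixing data, with no density or smoothness assumption. Censoring is independent and does not hide any part of the lifetime law, the lifetime has a finite second inverse moment, and the kernel is continuous with compact support. The estimator is consistent in measure if $h_n\to0$ and $\log(nh_n^d)/(1+\sum_{k\le n}\alpha(k)/k)\to\infty$. Under a mild regularity condition on the mixing rate, the second requirement is also necessary for consistency over all processes with that rate. For such rates, the bandwidth conditions of the independent case suffice exactly when $\sum\alpha(k)/k<\infty$. The same criterion holds for kernel density estimation, for kernel regression with bounded response, and for nearest neighbour regression with bounded response when the design gives no mass to spheres.

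## 1. Introduction

Lifetimes recorded in clinical, actuarial and reliability studies are often cut short by censoring. When they are collected over time, they are seldom independent.

Let $T>0$ be a lifetime and $X\in\mathbb R^d$ a covariate. If errors are judged in proportion to the quantity predicted, the risk of a predictor $g$ is

$$\mathcal R(g)=\mathbb E\big(1-g(X)/T\big)^2. \tag{1}$$

Park and Stefanski [18] showed that it is minimized by

$$r(x)=\frac{m_1(x)}{m_2(x)},\qquad m_\ell(x)=\mathbb E[T^{-\ell}\mid X=x]. \tag{2}$$

Jones *et al.* [12] estimated $r$ by kernel smoothing, and Khardani and Slaoui [14] adapted the estimator to censoring. Bouhadjera and Ould Saïd [2] and Khardani, Nefzi and Thabet [13] treated censored α-mixing data. The latter paper is our starting point. It gives a uniform rate and a normal limit, assuming $\alpha(k)=O(k^{-\nu})$ with $\nu>4$, smooth densities, bounded joint densities of pairs of observations, and inverse moments of all orders.

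Such assumptions are hard to check, and for independent data consistency does not need them. Stone [22], Devroye and Wagner [7] and Devroye [5] showed that local averages are consistent for every distribution. For kernel estimators, $h_n\to0$ and $nh_n^d\to\infty$ are enough. For general ergodic data this fails for the kernel method (Györfi and Lugosi [9]), and indeed for every regression estimator (Nobel [17]).

Mixing data lie between these two cases. Sufficient conditions were given by Irle [11] and Walk [23], among others, and recent work [16, 21] uses polynomial or faster mixing rates. The best general tool that we know is Rio's bound on the integrated variance [19, Chapter 1], of order $(nh_n^d)^{-1}(1+\sum_{k\le n}\alpha(k))$. It recovers the classical condition when $\sum\alpha(k)<\infty$. For $h_n=n^{-c}$ it gives nothing unless $\alpha(k)$ decays polynomially.

Our purpose is to find how much mixing is really needed. We prove that the answer is the condition

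$$\frac{\log(nh_n^d)}{1+\sum_{k=1}^n\alpha(k)/k}\longrightarrow+\infty. \tag{3}$$

It is sufficient for each process, and it is necessary for consistency over all processes with a given regular mixing rate (Section 3). In particular, every bandwidth $h_n=n^{-c}$ with $0<c<1/d$ works for α-mixing data, however slow the mixing.

The proof follows an entropy of the estimator, in place of its variance, while the sample size is doubled. Doubling is classical for variances of ρ-mixing sums (Ibragimov [10]), and the series $\sum\alpha(k)/k$ appears in Berbee's strong law for bounded variables [1]. At each doubling we use the Hilbert space covariance inequality of Dehling and Philipp [4]. The counterexamples are built from Poisson families of null recurrent renewal sets, a device from the theory of stationary stable processes (Rosiński and Samorodnitsky [20]).

Section 2 defines the estimator and Section 3 states the results. Section 4 works out the criterion for some common rates. The proofs are in Section 5 and the Appendix.

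## 2. Description of the model and estimator

Let $Z_t=(X_t,T_t,C_t)$, $t\in\mathbb Z$, be distributed as $(X,T,C)$, where $C\in(0,\infty]$ is a censoring time. For $1\le t\le n$ we observe

$$X_t,\qquad Y_t=\min(T_t,C_t),\qquad \delta_t=1_{\{T_t\le C_t\}}.$$

Write $\mu$ for the law of $X$, and put $\bar G(s)=\mathbb P(C>s)$.

Dependent data may have ties. Let $N(s)$ count the $t\le n$ with $Y_t\ge s$, and let $N_i(s)$ count those with $Y_t=s$ and $\delta_t=i$. The Kaplan–Meier estimator of $\bar G$ is

$$\bar G_n(u)=\prod_{s\le u,\ N_0(s)>0}\Big(1-\frac{N_0(s)}{N(s)-N_1(s)}\Big).$$

With the convention $0/0=0$, set

$$r_n(x)=\frac{\sum_{t=1}^n \delta_tY_t^{-1}\,\bar G_n(Y_t-)^{-1}K\big((X_t-x)/h_n\big)}{\sum_{t=1}^n \delta_tY_t^{-2}\,\bar G_n(Y_t-)^{-1}K\big((X_t-x)/h_n\big)}. \tag{4}$$

This is the estimator of [13], written with left limits so that all weights are finite. We measure its error by

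$$d_\mu(r_n,r)=\int\min(1,|r_n-r|)\,d\mu,$$

which metrizes convergence in $\mu$-measure, and by the excess risk

$$\mathcal R(r_n)-\mathcal R(r)=\int(r_n-r)^2m_2\,d\mu. \tag{5}$$

Consider the σ-fields $\sigma(Z_t,t\le0)$ and $\sigma(Z_t,t\ge k)$. The coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A$ in the first and $B$ in the second. Their maximal correlation is $\rho(k)$, and $4\alpha(k)\le\rho(k)$; see [3]. For a nonnegative sequence $a=(a_k)$, put

$$S_n(a)=1+\sum_{k=1}^n\frac{a_k}{k}.$$

## 3. Assumptions and main results

**(M)** The sequence $(Z_t)$ is strictly stationary and $\alpha(k)\to0$.

**(C)** $C$ is independent of $(X,T)$, the function $\bar G$ is continuous on $\mathbb R$, and $\bar G(T)>0$ a.s.

**(D)** $\mathbb E T^{-2}<\infty$.

**(K)** $K$ is continuous, nonnegative and compactly supported, and $K(0)>0$.

**(H)** The bandwidths are deterministic and $h_n\to0$.

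*Discussion of the assumptions.* The law $\mu$ is arbitrary, $r$ is only measurable, and nothing is required of the joint law of two observations. The last part of (C) says that no part of the law of $T$ is always censored. We do not assume that $\bar G(T)$ is bounded away from zero. Complete data correspond to $C=\infty$.

**Theorem 3.1.** *Assume (M), (C), (D), (K), (H) and (3). Then $d_\mu(r_n,r)\to0$ in probability. If $T$ is bounded, then also $\mathcal R(r_n)\to\mathcal R(r)$ in probability.*

**Theorem 3.2.** *Assume (M), (C), (D), (K), (H) and*

$$\sum_{k\ge1}\frac{\alpha(k)}k<\infty,\qquad \frac{nh_n^d}{\log\log n}\to\infty. \tag{6}$$

*Then the conclusions of Theorem 3.1 hold almost surely.*

A *rate* is a positive nonincreasing sequence tending to zero.

**Theorem 3.3.** *Assume (K) and (H). Let $a$ be a rate such that $\log(nh_n^d)/S_n(a)$ does not tend to $+\infty$. Then there is an uncensored stationary process with the following properties.*

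1. *$X$ is uniform on $[0,1]^d$, and $T$ is uniform on $\{1,2\}$ and independent of $X$.*
2. *$\rho(k)=O(a_k+k^{-1/3})$. If $\sum a_k/k<\infty$, the process is i.i.d.*
3. *Neither $d_\mu(r_n,r)$ nor $\mathcal R(r_n)-\mathcal R(r)$ tends to zero in probability.*

Call a rate *regular* if $\sum a_k/k<\infty$ or $\inf_k k^{1/3}a_k>0$. Every regularly varying rate is regular. We say that $r_n$ is *universally consistent* on a class of processes if $d_\mu(r_n,r)\to0$ in probability for each process of the class that satisfies (M), (C) and (D).

**Corollary 3.1.** *Assume (K) and (H), and let $a$ be a regular rate.*

*(i) $r_n$ is universally consistent on the class $\alpha(k)=O(a_k)$ if and only if $\log(nh_n^d)/S_n(a)\to+\infty$.*

*(ii) It is so for every bandwidth sequence with $nh_n^d\to\infty$ if and only if $\sum a_k/k<\infty$.*

*(iii) $r_n$ is universally consistent on the class of all α-mixing processes if and only if $\liminf_n\log(nh_n^d)/\log n>0$.*

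The same criterion governs the classical estimators for complete data.

**Theorem 3.4.** *Let $(X_t,\xi_t)$ be strictly stationary and α-mixing, with $\xi_t$ real and bounded. Put $m(x)=\mathbb E[\xi_0\mid X_0=x]$.*

*(a) Assume (K), (H) and (3). The Nadaraya–Watson estimator $m_n$ satisfies $\mathbb E\int(m_n-m)^2d\mu\to0$. If $\mu$ has a density $f$, the kernel density estimator satisfies $\mathbb E\int|f_n-f|\,dx\to0$. Under (6), both integrals tend to zero a.s.*

*(b) Suppose that $\mu$ gives no mass to points or spheres, that $k_n/n\to0$, and that $\log k_n/S_n(\alpha)\to\infty$. Then the $k_n$-nearest neighbour estimator $m_n$ satisfies $\mathbb E\int(m_n-m)^2d\mu\to0$, however ties are broken.*

*(c) Theorem 3.3 and Corollary 3.1 hold for these three estimators, with the errors and hypotheses of (a) and (b). For nearest neighbours, $k_n/n$ replaces $h_n^d$.*

Finally, no estimator can dispense with the boundedness of $T$ in the risk statement of Theorem 3.1.

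**Proposition 3.1.** *No sequence of estimators $\hat r_n$ satisfies $\mathcal R(\hat r_n)\to\mathcal R(r)$ in probability for all uncensored i.i.d. sequences with $\mathbb ET^{-2}<\infty$.*

*Remark 3.1.* When $\sum a_k/k=\infty$, the process of Theorem 3.3 repeats covariate values. It therefore lies outside the joint density assumptions of [13]. Our theorems make no such assumption, and they assert neither a rate of convergence nor uniformity in $x$.

## 4. Illustrations

Table 1 follows from Corollary 3.1 by evaluating $S_n(a)$.

| Class of processes | Necessary and sufficient condition |
|---|---|
| $\alpha(k)=O(k^{-\nu})$, $\nu>0$ | $nh_n^d\to\infty$ |
| $\alpha(k)=O((\log k)^{-\gamma})$, $\gamma>1$ | $nh_n^d\to\infty$ |
| $\alpha(k)=O(1/\log k)$ | $nh_n^d/(\log n)^c\to\infty$ for every $c$ |
| $\alpha(k)=O((\log k)^{-\gamma})$, $0<\gamma<1$ | $\log(nh_n^d)/(\log n)^{1-\gamma}\to\infty$ |
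| $\alpha(k)\to0$ | $nh_n^d\ge n^c$ eventually, for some $c>0$ |

**Table 1.** Conditions for universal consistency under (K) and (H).

For example, let $\alpha(k)\asymp(\log k)^{-2}$. The integrated variance bound then requires $h_n^d(\log n)^2\to\infty$, which excludes all the usual bandwidths. Theorem 3.1 allows every bandwidth that works for independent data.

## Conclusion

For regular rates, (3) is the exact relation between smoothing and dependence under which the estimator (4) is universally consistent. Logarithmic mixing already permits the bandwidths of the independent case, and censoring under (C) changes nothing. We do not know whether the factor $\log\log n$ in (6) can be removed.

## 5. Auxiliary results and proofs

The four lemmas below are proved in the Appendix. The first is the main tool. The letter $c$ denotes a constant that may change from line to line.

**Lemma 5.1.** *Let $(Z_t)$ be any strictly stationary sequence, and let $\Lambda$ be a probability measure on a Polish space. Let $M\ge1$, and let $w(z,x)$ be measurable with*

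$$0\le w\le M,\qquad \int w(z,x)\Lambda(dx)\le1,\qquad \mathbb Ew(Z_0,x)\le1$$

*for all $z$ and $x$. There is an absolute constant $c$ such that, for $n\ge2M$,*

$$\mathbb E\int\Big|\frac1n\sum_{t=1}^nw(Z_t,x)-\mathbb Ew(Z_0,x)\Big|\Lambda(dx)\le c\sqrt{\frac{S_n(\alpha)}{\log(n/M)}}.$$

For $x$ in the support of $\mu$ and $\xi_t=\xi(Z_t)$, put

$$\kappa_h(x,u)=\frac{K((u-x)/h)}{\int K((z-x)/h)\mu(dz)},\qquad \mathcal K_n\xi(x)=\frac1n\sum_{t=1}^n\kappa_{h_n}(x,X_t)\,\xi_t.$$

**Lemma 5.2.** *Assume (K) and (H). There is a constant $c_K$ such that*

$$\int\kappa_h(x,u)\mu(dx)\le c_K\qquad\text{for all }u,h. \tag{7}$$

*Let $(X_t,\xi_t)$ be strictly stationary and α-mixing, with $\mathbb E|\xi_0|<\infty$, and let $m(x)=\mathbb E[\xi_0\mid X_0=x]$. Then $\|\mathcal K_n\xi-m\|_{L^1(\mu)}\to0$ in probability under (3), and almost surely under (6). The same holds for $\int|f_n-f|\,dx$ when $\mu$ has a density $f$.*

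**Lemma 5.3.** *We have $n^{-1}\sum_{t\le n}\delta_t/\bar G_n(Y_t-)\le1$. Under (M) and (C), if $\mathbb P(Y_0\ge\tau)>0$, then*

$$\sup_{u\le\tau}\big|\bar G(u)/\bar G_n(u-)-1\big|\to0\qquad a.s.$$

**Lemma 5.4.** *Let $a$ be a rate with $\sum a_k/k=\infty$, and let $A>0$. There is a strictly stationary sequence $(V_t)$, uniform on $[0,1]^d$, with $\rho(k)=O(a_k+k^{-1/3})$ and*

$$\mathbb P(V_t\in B\text{ for some }1\le t\le n)\le c\,n\,|B|\,e^{-AS_n(a)} \tag{8}$$

*for all $n$ and all Borel sets $B$. Here $|B|$ is Lebesgue measure.*

*Proof of Theorems 3.1 and 3.2.* Limits are in probability for the first theorem and almost sure for the second. We have $r_n=\hat m_1/\hat m_2$, where

$$\hat m_\ell(x)=\frac1n\sum_{t=1}^n\kappa_{h_n}(x,X_t)\frac{\delta_tY_t^{-\ell}}{\bar G_n(Y_t-)}.$$

Fix $\varepsilon\in(0,1/2)$. Let $\tau$ and $\tau_0$ be the smallest quantiles of $T$ of orders $1-\varepsilon$ and $1/2$. Then $\tau\ge\tau_0>0$ and $\mathbb P(T>\tau)\le\varepsilon\le\mathbb P(T\ge\tau)$. By (C), $\bar G(\tau)>0$, so $\mathbb P(Y_0\ge\tau)>0$. Split $\hat m_\ell=\hat m_\ell'+\hat m_\ell''$ according to whether $Y_t\le\tau$ or $Y_t>\tau$.

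Put $\xi_t=\delta_tY_t^{-\ell}1_{\{Y_t\le\tau\}}/\bar G(Y_t)$. By (C) and (D), this variable is integrable and

$$\mathbb E[\xi_0\mid X_0]=\mathbb E[T_0^{-\ell}1_{\{T_0\le\tau\}}\mid X_0].$$

This function is within $\tau_0^{-\ell}\varepsilon$ of $m_\ell$ in $L^1(\mu)$. Lemma 5.3 gives $\hat m_\ell'=(1+o(1))\mathcal K_n\xi$ uniformly in $x$. By Lemma 5.2, $\hat m_\ell'$ converges to that function in $L^1(\mu)$.

For the other part, (7), Lemma 5.3 and the ergodic theorem give

$$\|\hat m_\ell''\|_{L^1(\mu)}\le c_K\tau_0^{-\ell}\Big(1-\frac1n\sum_{t=1}^n\frac{\delta_t1_{\{Y_t\le\tau\}}}{\bar G_n(Y_t-)}\Big)\longrightarrow c_K\tau_0^{-\ell}\,\mathbb P(T>\tau).$$

Letting $\varepsilon\to0$, we obtain $\|\hat m_\ell-m_\ell\|_{L^1(\mu)}\to0$ for $\ell=1,2$. Since $m_2>0$ almost everywhere, $d_\mu(r_n,r)\to0$.

If $T\le b$, then $0\le r_n,r\le b$. The risk statement follows from (5), since $m_2\in L^1(\mu)$. □

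*Proof of Theorem 3.3.* There are $b>0$ and a subsequence along which $nh_n^d\le e^{bS_n(a)}$. We work along this subsequence. For the stated marginal law, $r=6/5$ and $m_2=5/8$. By (5), the excess risk is at least $\frac58d_\mu(r_n,r)^2$. It therefore suffices to show that $\mathbb Ed_\mu(r_n,r)$ stays away from zero. The window $B_n(x)=x+h_n\operatorname{supp}K$ has volume at most $ch_n^d$.

Suppose that $\sum a_k/k<\infty$. Then $nh_n^d$ is bounded. For i.i.d. data, each window is empty with probability bounded away from zero, and on that event $r_n(x)=0$.

Suppose that $\sum a_k/k=\infty$. Take $(V_t)$ from Lemma 5.4 with $A=b+1$. Let $(U_t,T_t)$ be i.i.d., uniform on $[0,1]^d\times\{1,2\}$ and independent of $(V_t)$. Set

$$X_t=U_t\ \text{ if }T_t=1,\qquad X_t=V_t\ \text{ if }T_t=2. \tag{9}$$

The marginal law is as required. Adjoining an independent i.i.d. sequence does not increase $\rho(k)$ for $k\ge1$, by the Csáki–Fischer theorem (see [3, Section 5]).

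If no $V_t$ with $t\le n$ lies in $B_n(x)$, then $r_n(x)\in\{0,1\}$. By (8), this event has probability at least $1-ce^{-S_n(a)}$, uniformly in $x$. Hence $\liminf\mathbb Ed_\mu(r_n,r)\ge1/5$ along the subsequence. □

*Proof of Corollary 3.1.* If $\alpha(k)=O(a_k)$, then $S_n(\alpha)=O(S_n(a))$. So (i) follows from Theorems 3.1 and 3.3.

For (ii), apply (i). When $S_n(a)\to\infty$, the choice $h_n^d=S_n(a)/n$ violates its condition.

For (iii), sufficiency holds because $\alpha(k)\to0$ implies $S_n(\alpha)=o(\log n)$. Conversely, suppose that $\log(n_jh_{n_j}^d)\le\eta_j\log n_j$, with $n_j\uparrow\infty$ and $\eta_j\downarrow0$. The rate

$$a_k=\max\big(k^{-1/3},\ \sup\{\eta_j:n_j\ge k\}\big)$$

is regular, and $S_{n_j}(a)\ge\eta_j\log n_j$. Now apply (i). □

*Proof of Theorem 3.4.* (a) The Nadaraya–Watson estimator equals $\mathcal K_n\xi/\mathcal K_n1$ and is bounded. Also $\int|f_n-f|\le2$. So the claims follow from Lemma 5.2.

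(b) We use a comparison from [6]. We may assume $0\le\xi_t\le1$. Let $p=k_n/n$, let $B_x$ be the smallest closed ball centred at $x$ with $\mu(B_x)=p$, and set $\kappa(x,u)=p^{-1}1_{\{u\in B_x\}}$.

The cone covering lemma [8, Lemma 6.2] states that, for each $u$, the set of $x$ whose ball of radius $|x-u|$ has mass at most $p$ has mass at most $\gamma_dp$. Here $\gamma_d\ge1$ depends only on $d$. Hence $\int\kappa(x,u)\mu(dx)\le\gamma_d$.

The averaging operators with kernel $\kappa$ thus have norm at most $\gamma_d$ on $L^1(\mu)$. The radius of $B_x$ tends to zero on the support of $\mu$. So these operators converge to the identity on bounded continuous functions, and then on all of $L^1(\mu)$.

Define $\mathcal K_n$ with this $\kappa$, and apply Lemma 5.1 with $w=\xi\kappa/\gamma_d$ and $M=n/k_n$. We obtain $\mathbb E\|\mathcal K_n\xi-m\|_{L^1(\mu)}\to0$ and $\mathbb E\|\mathcal K_n1-1\|_{L^1(\mu)}\to0$. Of the index set of the nearest neighbours and the set $\{t\le n:X_t\in B_x\}$, one contains the other. Therefore $|m_n-\mathcal K_n\xi|\le|\mathcal K_n1-1|$. As $m_n$ and $m$ are bounded, (b) follows.

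(c) For the Nadaraya–Watson estimator, repeat the proof of Theorem 3.3 with $\xi_t=T_t$ and $m=3/2$. For the density estimator, use i.i.d. data or $X_t=V_t$ in the two cases. Then $f_n(x)=0$ with probability bounded away from zero.

For nearest neighbours, work along a subsequence with $k_n\le e^{bS_n(a)}$, and take $\xi_t=T_t$. If $\sum a_k/k<\infty$, then $k_n$ is bounded, and i.i.d. data with ties broken by index give $m_n(x)=1$ with probability $2^{-k_n}$.

Otherwise use (9), and consider the ball centred at $x$ of mass $16k_n/n$. The number of observations in it with $T_t=1$ is binomial with mean $8k_n$. By Chebyshev's inequality it is at least $k_n$ with probability at least $5/6$. By (8), the ball contains no $V_t$, $t\le n$, with probability tending to one. On both events together, $m_n(x)=1\ne3/2$.

The corollary follows as before. □

*Proof of Proposition 3.1.* Let $X$ take distinct values $x_k$ with probabilities $2^{-k}$, $k\ge1$. Given $X=x_k$, let $T=\sqrt{p_k}$ with probability $p_k\in[0,1)$, and $T=4^k$ otherwise. Every such law has $\mathbb ET^{-2}\le2$.

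Suppose that $\hat r_n$ is consistent in risk for all these laws. Given $p_1,\dots,p_{k-1}$, let $P_k$ be the law with $p_j=0$ for $j\ge k$. Under $P_k$ we have $r(x_k)=4^k$. By (5), there is $n_k>n_{k-1}$ such that $\hat r_{n_k}(x_k)>4^k/2$ with $P_k$-probability at least $3/4$. Set $p_k=1/(4n_k)$.

Let $P$ be the law defined by the whole sequence $(p_k)$. Samples of size $n_k$ from $P$ and $P_k$ are within $n_kp_k=1/4$ in total variation. So under $P$, with probability at least $1/2$,

$$\mathcal R(\hat r_{n_k})\ge2^{-k}\big(\hat r_{n_k}(x_k)-\sqrt{p_k}\big)^2\ge2^{-k}(4^k/2-1)^2.$$

The right side tends to infinity, whereas $\mathcal R(r)\le\mathcal R(0)=1$. □

## Appendix

*Proof of Lemma 5.1.* Put $w_t=w(Z_t,\cdot)$ and $W_n=n^{-1}\sum_{t=1}^nw_t$. Let $e_n$ be the quantity to be bounded. Since $e_n\le2$, by enlarging $c$ we may assume that $M=2^p$ for an integer $p\ge0$. Unmarked norms and inner products are those of $L^2(\Lambda)$.

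We use the following inequality [4]. Let $U$ and $V$ take values in a separable Hilbert space, with norms at most $u$ and $v$. If they are measurable with respect to $\sigma(Z_t,t\le0)$ and $\sigma(Z_t,t\ge g)$ respectively, then

$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\,\alpha(g)\,uv. \tag{10}$$

For $x\ge0$, define

$$\Phi(x)=(1+x)\log(1+x)-x,\qquad \psi(x)=2(\sqrt{1+x}-1).$$

Then $0\le\Phi(x)\le x^2/2$ and $\psi(x)\le\min(x,2\sqrt x)$. The function $\psi$ is increasing and subadditive. Since $1+s+t\ge\sqrt{(1+s)(1+t)}$,

$$\Phi(x+y)-\Phi(x)-\Phi(y)=\int_0^x\!\!\int_0^y\frac{ds\,dt}{1+s+t}\le\psi(x)\psi(y). \tag{11}$$

Since $\Phi''(x)=1/(1+x)$,

$$\frac{\Phi(x)+\Phi(y)}2-\Phi\Big(\frac{x+y}2\Big)\ge\frac{(x-y)^2}{8(1+\max(x,y))}\ge\frac{(\psi(x)-\psi(y))^2}{32}. \tag{12}$$

**Step 1: adjacent blocks.** Let $L=2^j$, $g=2^{\lfloor j/2\rfloor}$ and $\theta>0$. Put

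$$A=\theta\sum_{t=1}^Lw_t,\qquad B=\theta\sum_{t=L+1}^{2L}w_t.$$

Write $B=B'+B''$, where $B''$ consists of the first $g$ terms. The bound $\psi(x)\le2\sqrt x$ gives

$$\|\psi(A)\|,\ \|\psi(B')\|\le2\sqrt{\theta L},\qquad \|\psi(B'')\|\le2\sqrt{\theta g}.$$

Pointwise, $\psi(B)\le\psi(B')+\psi(B'')$ and $\mathbb E\psi(B')\le\mathbb E\psi(B)=\mathbb E\psi(A)$. Applying (10) to $\psi(A)$ and $\psi(B')$, we get

$$\mathbb E\langle\psi(A),\psi(B)\rangle\le\|\mathbb E\psi(A)\|^2+\theta L\,\varepsilon_j,\qquad \varepsilon_j=40\alpha(g)+4\sqrt{g/L}. \tag{13}$$

By monotonicity, $\alpha(2^i)\le2\sum_{2^{i-1}<k\le2^i}\alpha(k)/k$. Hence

$$\sum_{j:\,2^j\le n}\varepsilon_j\le cS_n(\alpha). \tag{14}$$

**Step 2: block lengths up to $M$.** For $0\le j\le p$, put

$$D_j=\frac M{2^j}\,\mathbb E\int\Phi\Big(\frac1M\sum_{t=1}^{2^j}w_t\Big)d\Lambda.$$

Then $D_0\le(2M)^{-1}\mathbb E\int w_1^2\,d\Lambda\le1/2$. Take $\theta=1/M$, so that $\mathbb E\psi(A)\le\mathbb EA\le L/M$ pointwise. By (11) and (13),

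$$D_{j+1}-D_j\le\frac M{2L}\Big(\frac{L^2}{M^2}+\frac LM\varepsilon_j\Big)=\frac{2^j}{2M}+\frac{\varepsilon_j}2.$$

Summing over $j<p$ and using (14), we obtain

$$\mathbb E\int\Phi(W_M)\,d\Lambda=D_p\le cS_n(\alpha). \tag{15}$$

**Step 3: block lengths beyond $M$.** For $j\ge p$ take $\theta=1/L$. Then $A=W_L$ and $(A+B)/2=W_{2L}$. Put

$$H_j=\mathbb E\int\Phi(W_{2^j})\,d\Lambda,\qquad v_j=\mathbb E\|\psi(A)-\mathbb E\psi(A)\|^2.$$

By (12) and (13),

$$H_j-H_{j+1}\ge\tfrac1{32}\,\mathbb E\|\psi(A)-\psi(B)\|^2\ge\tfrac1{16}(v_j-\varepsilon_j).$$

Let $A^*$ be an independent copy of $A$. We have $|x-y|=\frac12|\psi(x)-\psi(y)|(\sqrt{1+x}+\sqrt{1+y})$. The Jensen and Cauchy–Schwarz inequalities therefore give

$$e_L\le\mathbb E\int|A-A^*|\,d\Lambda\le\tfrac12\sqrt{2v_j}\,\sqrt8=2\sqrt{v_j}.$$

It follows that

$$e_{2^j}^2\le64(H_j-H_{j+1})+4\varepsilon_j. \tag{16}$$

**Step 4: conclusion.** Let $q=\lfloor\frac12\log_2(n/M)\rfloor$, and sum (16) over $p\le j\le p+q$. By (14), (15) and $H_j\ge0$, the sum is at most $cS_n(\alpha)$. So some $L=2^j\le\sqrt{nM}$ satisfies $e_L^2\le cS_n(\alpha)/(q+1)$.

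Cutting the sample into blocks of length $L$ and a remainder gives $e_n\le e_L+2L/n$. Since $(L/n)^2\le M/n\le1/\log(n/M)$, the lemma follows. □

*Proof of Lemma 5.2.* **Step 1: reduction to cubes.** Choose $b,\varrho>0$ such that $K\ge b$ on $[-\varrho,\varrho]^d$. If $x$ lies in a cube $Q$ of side $\varrho h$, the denominator of $\kappa_h(x,u)$ is at least $b\mu(Q)$. A ball whose radius is a fixed multiple of $h$ is covered by a bounded number of such cubes. This standard covering argument gives (7). For $\eta\le1$, it also gives

$$\int|\kappa_h(x,u)-\kappa_h(x,u')|\,\mu(dx)\le c_K\,\omega(\eta)\qquad\text{if }|u-u'|_\infty\le\eta h, \tag{17}$$

where $\omega$ is the modulus of continuity of $K$.

By (7), $\|\mathcal K_n\xi\|_{L^1(\mu)}\le c_Kn^{-1}\sum_{t\le n}|\xi_t|$. Truncation, the ergodic theorem and linearity therefore reduce the proof to $0\le\xi_t\le1$.

Let $P_hm(x)=\int\kappa_h(x,u)m(u)\mu(du)$. By (7), $P_h$ has norm at most $c_K$ on $L^1(\mu)$. As $h\to0$, it converges to the identity on continuous functions with compact support. Hence $P_hm\to m$ in $L^1(\mu)$.

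For $s=2^{-j}$, sum over the dyadic cubes $Q$ of side $s$ to define

$$\Delta_n(s)=\sum_Q\Big|\frac1n\sum_{t=1}^n\xi_t1_Q(X_t)-\mathbb E\,\xi_01_Q(X_0)\Big|\in[0,2].$$

This quantity does not decrease when the partition is refined. Fix $\eta$, and let $s_n$ be the dyadic number in $(\eta h_n/2,\eta h_n]$. Replacing each $u$ by the corner of its cube, we get from (7) and (17)

$$\|\mathcal K_n\xi-P_{h_n}m\|_{L^1(\mu)}\le2c_K\,\omega(\eta)+c_K\Delta_n(s_n).$$

The same argument applies to $f_n$, with $\xi=1$ and the measure $h^{-d}K((u-x)/h)\,dx/\int K$ in place of $\kappa_h(x,u)\mu(dx)$. So it suffices to prove $\Delta_n(s_n)\to0$ for each fixed $\eta$.

**Step 2: convergence in probability.** Fix an integer $J\ge1$. The box $[-J,J)^d$ contains $M=(2J/s)^d$ cubes. Choose a probability $\Lambda$ on these cubes with $\Lambda(Q)\ge\frac12\max(\mu(Q),1/M)$. The functions $w_t(Q)=\xi_t1_Q(X_t)/(2\Lambda(Q))$ satisfy the hypotheses of Lemma 5.1. Thus, for $n\ge2M$,

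$$\mathbb E\Delta_n(s)\le c\sqrt{\frac{S_n(\alpha)}{\log(ns^d/(2J)^d)}}+2\mu\big(\mathbb R^d\setminus[-J,J)^d\big). \tag{18}$$

Under (3), take $s=s_n$, and let $n\to\infty$ and then $J\to\infty$.

**Step 3: almost sure convergence.** Assume (6) and fix $\varepsilon>0$. For large $i$, put

$$\sigma_i=\min_{2^i\le n<2^{i+1}}s_n,\qquad L_i=\lfloor\varepsilon^22^i/\log i\rfloor,\qquad b_i=\lceil2^i/L_i\rceil\ge\varepsilon^{-2}\log i.$$

Let $\zeta_1,\dots,\zeta_{2b_i}$ be the values of $\Delta_{L_i}(\sigma_i)$ on successive blocks of length $L_i$. By (6), $L_i\sigma_i^d\to\infty$. So (18) gives $\mathbb E\zeta_1\to0$ as $i\to\infty$. The triangle inequality gives

$$\max_{2^i\le n<2^{i+1}}\Delta_n(s_n)\le\frac{L_i}{2^i}\Big(2+\sum_{l=1}^{2b_i}\zeta_l\Big).$$

We use Rio's coupling [19, Chapter 5]. On an enlarged space, a variable $\zeta\in[0,2]$ has a copy $\zeta^*$, independent of a given σ-field $\mathcal A$, with $\mathbb E|\zeta-\zeta^*|\le4\alpha(\mathcal A,\sigma(\zeta))$. Applied successively to the blocks of one parity, it yields independent copies with $\mathbb E|\zeta_l-\zeta_l^*|\le4\alpha(L_i)$.

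By the inequalities of Hoeffding and Markov, the average of the $b_i$ variables of one parity exceeds $\mathbb E\zeta_1+3\varepsilon$ with probability at most

$$e^{-2b_i\varepsilon^2}+4\alpha(L_i)/\varepsilon\le i^{-2}+4\alpha(L_i)/\varepsilon.$$

Eventually $L_i\ge2^{i/2}$, so these bounds are summable by (6). The Borel–Cantelli lemma gives $\limsup\Delta_n(s_n)\le6\varepsilon$ a.s. □

*Proof of Lemma 5.3.* Let $\bar F_n(u)=\prod_{s\le u,\,N_1(s)>0}(1-N_1(s)/N(s))$. The product $\bar F_n(s-)\bar G_n(s-)$ telescopes to $N(s)/n$. Hence, at every observed value $s$,

$$\frac{N_1(s)}{n\bar G_n(s-)}=\bar F_n(s-)-\bar F_n(s).$$

These jumps sum to at most one, which is the first claim.

By ergodicity, the empirical versions of $\bar H(s)=\mathbb P(Y_0>s)$ and of $\mathbb P(Y_0\le s,\delta_0=0)$ converge uniformly a.s. The second function is continuous. Thus $\sup_sN_0(s)/n\to0$, and $(N-N_1)/n\to\bar H$ uniformly. On $[0,\tau)$ we have $\bar H\ge\mathbb P(Y_0\ge\tau)>0$. Therefore, uniformly in $u\le\tau$,

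$$-\log\bar G_n(u-)=\frac1n\sum_{t=1}^n\frac{(1-\delta_t)1_{\{Y_t<u\}}}{\bar H(Y_t)}+o(1).$$

By (C) and the ergodic theorem, the average tends to $-\log\bar G(u)$. It is monotone in $u$ and its limit is continuous, so the convergence is uniform. □

*Proof of Lemma 5.4.* **Step 1: construction.** For $k\ge1$, put

$$\lambda_k=\frac{\min(1/8,\ 6Aa_{k^2})}k,\qquad q_k=\prod_{j=1}^k(1-\lambda_j),\qquad p_k=\lambda_kq_{k-1},$$

with $q_0=1$. Since $\sum_{k^2\le j<(k+1)^2}a_j/j\le3a_{k^2}/k$, we have $\sum_{k\le n}\lambda_k\ge2AS_n(a)-c$. Together with $\lambda_k\le1/(8k)$, this gives

$$q_n\le ce^{-2AS_n(a)},\qquad \frac{q_j}{q_n}\le c\Big(\frac n{j+1}\Big)^{1/8}\quad(0\le j<n). \tag{19}$$

In particular $q_n\to0$, so $(p_k)$ is a probability distribution with tails $(q_k)$.

Consider the Markov chain on $\{0,1,\dots\}$ that moves from $j$ to $0$ with probability $\lambda_{j+1}$, and to $j+1$ otherwise. The measure $(q_j)$ is invariant. Under the corresponding two-sided path measure, let $\mathbf Q$ be the distribution of the set $R\subset\mathbb Z$ of visits to $0$.

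The measure $\mathbf Q$ is σ-finite and shift invariant, $\mathbf Q(t\in R)=1$, and $R$ is unbounded in both directions. The event that $s<t$ are consecutive points of $R$ has measure $p_{t-s}$. Given this event, $R$ is the union of two independent renewal sets with step law $(p_k)$: a set $R_s^-$ running backwards from $s$, and a set $R_t^+$ running forwards from $t$.

Let $\Pi$ be a Poisson process of points $(R,\gamma,v)$ with intensity $\mathbf Q(dR)\,d\gamma\,dv$, where $\gamma>0$ and $v\in[0,1]^d$. Among the points with $t\in R$, select the one with the smallest $\gamma$, and let $V_t$ be its mark $v$. The sequence $(V_t)$ is stationary. The selected $\gamma$ is standard exponential, and $V_t$ is uniform and independent of it.

**Step 2: proof of (8).** By (19),

$$\mathbf Q(R\cap[1,n]\ne\emptyset)=\sum_{j<n}q_j\le cnq_n.$$

Distinguish whether the selected $\gamma$ is at most $y$ or larger than $y$. The probability in (8) is then at most $cnq_ny|B|+ne^{-y}|B|$. Take $y=q_n^{-1/2}$, and use $e^{-y}\le1/y$ and (19).

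**Step 3: correlations under $\mathbf Q$.** Fix $g\ge1$. Let $\varphi$ be a function of $R\cap(-\infty,0]$ and $\chi$ a function of $R\cap[g,\infty)$, both of norm one in $L^2(\mathbf Q)$. We claim that

$$\Big|\int\varphi\chi\,d\mathbf Q\Big|\le\theta_g:=6\pi Aa_g+\frac{1}{\sqrt g\;q_{3g}}. \tag{20}$$

By (19), $\theta_g=O(a_g+g^{-3/8})$.

We may assume $\varphi,\chi\ge0$. For $s,t\in\mathbb Z$, put

$$\varphi_s=\mathbb E\varphi\big(R_s^-\cap(-\infty,0]\big),\qquad \chi_t=\mathbb E\chi\big(R_t^+\cap[g,\infty)\big).$$

For an integer $u$, decompose according to the consecutive points $s\le u<t$ of $R$. For $0\le u<g$, this gives

$$\int\varphi\chi\,d\mathbf Q=\sum_{s\le u<t}p_{t-s}\,\varphi_s\chi_t. \tag{21}$$

The same decomposition and Jensen's inequality give

$$\sum_{s\le u}q_{u-s}\varphi_s^2\le1\quad(u\ge0),\qquad \sum_{t>u}q_{t-u-1}\chi_t^2\le1\quad(u<g). \tag{22}$$

For a term of (21) with $t-s\ge\sqrt g$, we have

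$$p_{t-s}\le\frac{6Aa_g}{t-s}\sqrt{q_{u-s}\,q_{t-u-1}}.$$

Hilbert's inequality states that $\sum_{i,j\ge0}x_iy_j/(i+j+1)\le\pi\|x\|_2\|y\|_2$. With (22), it shows that these terms contribute at most $6\pi Aa_g$ for each $u$.

To handle the other terms, average (21) over $u=0,\dots,g-1$. A pair with $t-s<\sqrt g$ occurs for fewer than $\sqrt g$ values of $u$, and only if $s,t\in I=(-g,2g)$. Since $\sum p_k=1$, these pairs contribute at most

$$\frac1{\sqrt g}\Big(\sum_{s\in I}\varphi_s^2\Big)^{1/2}\Big(\sum_{t\in I}\chi_t^2\Big)^{1/2}.$$

By (22) with $u=2g$ and with $u=-g$, each sum is at most $1/q_{3g}$. This proves (20).

**Step 4: the maximal correlation.** Let $\pi_-$ replace $R$ by $R\cap(-\infty,0]$ in a point $(R,\gamma,v)$, and let $\pi_+$ replace it by $R\cap[g,\infty)$. Both image intensities are σ-finite. In the $L^2$ space of the intensity of $\Pi$, let $\mathcal H_\pm$ be the subspace of functions that factor through $\pi_\pm$.

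Apply (20) for fixed $(\gamma,v)$, and then the Cauchy–Schwarz inequality. This shows that the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$ has norm at most $\theta_g$. For their $j$-th tensor powers, the norm is at most $\theta_g^j$.

The Fock space identity [15, Theorem 1.1] states that, for square integrable functions $F,F'$ of $\Pi$,

$$\operatorname{Cov}(F,F')=\sum_{j\ge1}\frac1{j!}\langle\mathcal T_jF,\mathcal T_jF'\rangle.$$

Here $\mathcal T_jF(y_1,\dots,y_j)=\mathbb E\,D_{y_1}\cdots D_{y_j}F$, and $D_yF$ is the change in $F$ when the point $y$ is added to $\Pi$.

Let $F$ be a function of $(V_t)_{t\le0}$. It depends on $\Pi$ only through $\pi_-(\Pi)$, so $\mathcal T_jF\in\mathcal H_-^{\otimes j}$. Likewise $\mathcal T_jF'\in\mathcal H_+^{\otimes j}$ if $F'$ is a function of $(V_t)_{t\ge g}$. When $\theta_g\le1$, it follows that

$$|\operatorname{Cov}(F,F')|\le\sum_{j\ge1}\frac{\theta_g^j}{j!}\|\mathcal T_jF\|\,\|\mathcal T_jF'\|\le\theta_g\sqrt{\operatorname{Var}F\,\operatorname{Var}F'}.$$

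Hence $\rho(g)\le\theta_g=O(a_g+g^{-1/3})$. □
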